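\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}

\title{The Wilks Phenomenon in Moment Inequality Models:\\ Normal Approximation, Variance Bounds, and Control Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a relative entropy projection is a natural statistic for testing infinitely many moment inequalities and for monitoring a process with censored data. We study its distribution through its dual form, the maximum of a log-likelihood ratio over a convex class of functions. We prove a finite-sample normal approximation for this maximum, for i.i.d.\ data and any convex class with a measurable maximizer and a square-integrable maximum. The error depends on the variance, on second moments of the fitted values, and on their leverage. It involves no measure of the complexity of the class. Under the null hypothesis, suppose that the mean $d_n$ of the statistic diverges, a Lindeberg condition holds, and the slack in the inequalities is $O(d_n)$. Then the statistic is asymptotically normal on the scale $\sqrt{d_n}$, with variance at most $(4+o(1))d_n$. Under a further nondegeneracy condition the variance has exact order $d_n$. We verify all these conditions for first-order stochastic dominance with uniform data on a cube of any dimension. We also obtain a normal approximation that is uniform over all in-control interval censoring mechanisms with a given positive minimum interval length. When $d_n$ diverges, these results give control limits from a fixed number of in-control samples.
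\end{abstract}

\noindent Subject classification: Probability: relative entropy and limit theorems; Statistics: moment inequalities and quality control.

\section{Introduction}

Relative entropy is often used to measure how far a sample is from satisfying a set of moment restrictions. With finitely many equations, the resulting statistic has a chi-squared limit \cite{Wilks,Owen}. With finitely many inequalities, the limit is a mixture of chi-squared laws \cite{Shapiro}. Tabri \cite{Tabri} studies the $I$-projection under infinitely many inequalities and proposes its value as a control chart for censored data. He leaves open the null distribution of that chart, without which it cannot be calibrated. The difficulty is that the statistic may diverge under the null hypothesis, at a rate that depends on an unknown censoring mechanism.

In mathematical terms, the statistics we consider have the dual form
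\begin{equation}\label{eq:L}
I_n=2L_n,\qquad L_n=\sup_{g\in\G}\sum_{i=1}^n\log g(X_i),
\end{equation}
where $X_1,X_2,\ldots$ are i.i.d.\ with distribution $P$ and $\G$ is a convex set of nonnegative functions. The null hypothesis is the family of moment inequalities $\int(g-1)\,dP\le0$, $g\in\G$. Section~\ref{sec:chart} shows that the control chart has this form. For restrictions $\int f_\gamma\,dP\le 0$, $\gamma\in\Gamma$, the dual empirical likelihood statistic arises from the nonnegative functions $1+y$, with $y$ in the convex cone generated by the $f_\gamma$. Likelihood ratio tests of a fixed distribution against a convex family are a third instance.

Fan, Zhang and Zhang \cite{FZZ} observed that many nonparametric likelihood ratio statistics behave like scaled chi-squared variables with diverging degrees of freedom, and called this the Wilks phenomenon. For i.i.d.\ data, limit laws of this kind have been derived for particular structures, such as exponential families of growing dimension \cite{Portnoy}, a growing number of moment equations \cite{HMV}, and monotone densities on the line \cite{GP}. Limit theory for general infinite-dimensional families typically rests on a Donsker condition (e.g., \cite{ZV}). Boucheron and Massart \cite{BM} prove concentration inequalities for general empirical excess risks, but do not give a limit law.

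The closest work to ours concerns a Gaussian vector with identity covariance. Goldstein, Nourdin and Peccati \cite{GNP} show that the squared length of its projection onto a convex cone is asymptotically normal when the mean diverges, with variance between two and four times the mean. Han, Sen and Shen \cite{HSS} extend the normal approximation to likelihood ratio tests against closed convex sets; see also Kabluchko \cite{Kab} for conic intrinsic volumes. The proofs in \cite{GNP,HSS} use the Gaussian Poincar\'e inequality. Transferring their conclusions to \eqref{eq:L} would require a Gaussian approximation of the empirical process, and therefore a bound on the complexity of $\G$.

This paper gives a theory for i.i.d.\ data that needs no such bound. Assuming that \eqref{eq:L} has a measurable maximizer and finite variance, we prove the following.
\begin{enumerate}[(i)]
\item For every convex $\G$, every $P$ and every $n\ge2$, the distance from $L_n$ to a normal law is bounded in terms of its variance, the fitted values and their leverage (Theorem~\ref{thm:1}). The leverage term cannot be deleted.
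\item Under the null hypothesis, if $d_n=EI_n$ diverges and a Lindeberg condition and a bound on the slack hold, then $I_n$ is asymptotically normal on the scale $\sqrt{d_n}$. Its variance is at most $(4+o(1))d_n$, and has exact order $d_n$ under a nondegeneracy condition (Theorem~\ref{thm:2}).
\item For uniform data on a cube of any dimension, the stochastic dominance statistic satisfies a central limit theorem. For random intervals of length at least $\delta>0$, the normal approximation is uniform over all in-control censoring mechanisms (Propositions~\ref{prop:dom} and~\ref{prop:int}).
\end{enumerate}

The main new step is a stability property of the maximizer. If the law of the whole sample is changed by a density close to one, the two samples can be coupled so that the vector of fitted values moves little relative to its length. This replaces the Poincar\'e inequality. The coupling is a variant of Marton's sequential construction \cite{Marton}, and we combine it with Stein's method in the spirit of Chatterjee \cite{Ch08}. The idea of turning strong concavity into concentration of an optimizer appears, for Gaussian least squares, in \cite{Ch14}.

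Our results do not identify the limit when $d_n$ stays bounded. They also do not estimate $d_n$ from the sample under test, so the control limits use at least one in-control sample.

Section~\ref{sec:chart} describes the monitoring problem and Section~\ref{sec:setup} fixes the setup. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:disc} discusses their scope. Section~\ref{sec:int} treats random intervals. Technical lemmas and the proofs of the propositions are in the Appendix.

\section{Illustrative Example: The Information Chart for Set-Valued Data}\label{sec:chart}

Let $Q$ be the in-control distribution of a process variable on $(\Omega,\F)$. Because of censoring, one observes i.i.d.\ random sets $Y_1,\ldots,Y_n$, with $Q(Y_i)>0$, that contain the unobserved values. The process is in control if a typical set $Y$ has a selection $Z\in Y$ with distribution $Q$. Building on \cite{AES}, Tabri \cite{Tabri} projects $Q$ onto the distributions that satisfy the sample version of Artstein's inequalities \cite{Artstein}:
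\begin{equation}\label{eq:primal}
\begin{aligned}
\text{minimize}\quad&K(p)=\int p\log p\,dQ\quad\text{over $Q$-densities }p,\\
\text{subject to}\quad&\int_Ap\,dQ\le\frac1n\#\{i:Y_i\cap A\neq\emptyset\}\quad\forall A\in\F.
\end{aligned}
\end{equation}
The chart plots $2nK(\hat p_n)$, where $\hat p_n$ is the solution.\footnote{In \cite{Tabri} the sets $A$ are intervals. We impose all the inequalities, because intervals alone do not characterize selections. For $Y_1=[0.4,0.6]$ and $Y_2=[0,1]$, the uniform distribution on $[0,0.1]\cup[0.9,1]$ satisfies every interval inequality but gives no mass to $Y_1$.}

For a density $p$ and a set $y$, let $g_p(y)=\essinf_{\omega\in y}p(\omega)$, taken with respect to $Q$. This is concave in $p$, so
\begin{equation}\label{eq:class}
\G=\{g\text{ measurable}:0\le g\le g_p\text{ for some $Q$-density }p\}
\end{equation}
is convex, and it contains the constant $1$. Lemma~\ref{lem:dual} shows that
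\[
nK(\hat p_n)=\max_{g\in\G}\sum_{i=1}^n\log g(Y_i),
\]
and that $g_{\hat p_n}$ attains the maximum. The chart is therefore the statistic $I_n$ of \eqref{eq:L}, with the sets $Y_i$ as observations. The practical question is how large $I_n$ must be before one signals, when the distribution of $Y$ is unknown.

\section{Setup and Preliminaries}\label{sec:setup}

The observations take values in a measurable space $S$, and $\F_k=\sigma(X_1,\ldots,X_k)$. We write $E[U;A]=E[U1_A]$ and use the conventions $\log0=-\infty$ and $0\log0=0\log^20=0$. For $b\ge1$ and $t\in[-\infty,\infty]$, let $[t]_b=\max\{-b,\min\{t,b\}\}$. The following assumption is maintained at every sample size that appears in a statement.

\begin{assumption}\label{as:1}
$\G$ is a convex set of measurable functions $S\to[0,\infty)$. The supremum in \eqref{eq:L} is almost surely finite and attained at some $\hat g_n\in\G$. The value $\hat g_n(x)$ is jointly measurable in $x$ and the sample, and symmetric in the sample. Finally, $EL_n^2<\infty$.
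\end{assumption}

Define the fitted log-values, the value at a new observation, and the leverage by
\[
\ell_{n,i}=\log\hat g_n(X_i),\quad\ell_n=\ell_{n,n},\qquad\check g_n=\hat g_n(X_{n+1}),\qquad H_n=1-\frac{\hat g_{n-1}(X_n)}{\hat g_n(X_n)}.
\]
Thus $H_n$ is the relative drop in the fit at an observation when that observation is deleted. It lies in $[0,1]$ by Lemma~\ref{lem:foc}, and plays the role of a diagonal entry of the hat matrix in regression.

Let $\W(U,U')=\sup_h|Eh(U)-Eh(U')|$, with $h$ ranging over $1$-Lipschitz functions, be the Wasserstein distance. We use Stein's bound \cite[Lemma 2.4]{CGS}: for square-integrable $F$,
\begin{equation}\label{eq:stein}
\W(F,\N(0,1))\le\sup_f\big|E[Ff(F)-f'(F)]\big|,
\end{equation}
where the supremum is over differentiable $f$ such that $|f'|\le1$ and $f'$ is $2$-Lipschitz.

\section{Main Results}\label{sec:main}

The first result does not assume the null hypothesis. For $n\ge2$ and $b\ge1$, set
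\begin{equation}\label{eq:vr}
v=b^2+nE[\ell_n]_b^2+nE[\log\check g_n]_b^2,\qquad r=nEH_n^2+nE(|\ell_n|-b)_+^2 .
\end{equation}
For orientation, consider a multinomial test with $d$ equiprobable cells and $n\gg d$, and take $b=1$. Then $v$ and $\Var(L_n)$ are of order $d$, while $r$ is of order $d^2/n$.

\begin{theorem}[Normal Approximation]\label{thm:1}
Suppose that Assumption~\ref{as:1} holds at sample sizes $n-1$ and $n$, and that $\sigma^2=\Var(L_n)>0$. There is a universal constant $C$ such that, for every $b\ge1$,
\begin{equation}\label{eq:main}
\W\Big(\frac{L_n-EL_n}{\sigma},\N(0,1)\Big)\le C\,\frac{b^{1/2}v^{3/4}+(rv)^{1/2}+r}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1: an approximate Stein identity.} Let $F=(L_n-EL_n)/\sigma$ and $a_k=[\ell_{n,k}]_b$. Let $D_k$ be $L_n$ minus the maximum for the sample with $X_k$ deleted. By Lemma~\ref{lem:foc}(iii) and symmetry,
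\[
\sum_kEa_k^2\le v,\qquad\sum_kE(D_k-a_k)^2\le2r .
\]
Let $\Pi_kU=E[U|\F_k]-E[U|\F_{k-1}]$, which is an orthogonal projection in $L_2$. Put $\delta_k=\Pi_kL_n$ and $\gamma_k=\Pi_ka_k$. Since $L_n-D_k$ does not depend on $X_k$, we have $\delta_k=\Pi_kD_k$. Hence
\[
\sum_kE\gamma_k^2\le v,\qquad\sum_kE(\delta_k-\gamma_k)^2\le2r,\qquad|\gamma_k|\le2b.
\]

Fix $f$ as in \eqref{eq:stein}, and let $\Delta_k=\sigma\{f(F)-f(F-D_k/\sigma)\}$. The variable $F-D_k/\sigma$ is a function of $(X_j)_{j\ne k}$, and $\delta_k$ has mean zero given these observations. As $\sigma F=\sum_k\delta_k$, it follows that
\[
\sigma^2E[Ff(F)]=\sum_kE[\delta_k\Delta_k].
\]
Moreover, $|\Delta_k|\le|D_k|$ and $|\Delta_k-a_kf'(F)|\le|D_k-a_k|+a_k^2/\sigma$. Replace first $\delta_k$ by $\gamma_k$, and then $\Delta_k$ by $a_kf'(F)$. With $T=\sum_k\gamma_ka_k$, the Cauchy--Schwarz inequality gives
\[
\big|\sigma^2E[Ff(F)]-E[Tf'(F)]\big|\le R:=3(rv)^{1/2}+2r+2bv/\sigma .
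\]
The choice $f(z)=z$ shows that $|\sigma^2-ET|\le R$. Writing $G=f'(F)$, we obtain
\begin{equation}\label{eq:red}
\sigma^2\big|E[Ff(F)-f'(F)]\big|\le2R+|\Cov(G,T)| .
\end{equation}

{\bf Step 2: the covariance.} For $0\le k\le n$, let $a^{(k)}\in\mathbb R^n$ be the vector of clipped fitted log-values for the sample
\[
(X_1,\ldots,X_k,X_{n+k+1},\ldots,X_{2n}).
\]
Then $\gamma_k=E[a_k^{(k)}-a_k^{(k-1)}|\F_n]$. The variable $G$ is a symmetric function of $X_1,\ldots,X_n$. Permuting the first $k$ observations therefore gives the first identity below. Permuting the pairs $(X_j,X_{n+j})$, $j\ge k$, gives the second:
\begin{align*}
\Cov(G,a_ka_k^{(k)})&=\frac1k\Cov\Big(G,\sum_{j\le k}a_ja_j^{(k)}\Big),\\
\Cov(G,a_ka_k^{(k-1)})&=\frac1{n-k+1}\Cov\Big(G,\sum_{j\ge k}a_ja_j^{(k-1)}\Big).
\end{align*}
Both sums have the form $\Phi=\sum_{j\in J}a_ja_j^*$, where $a$ and $a^*$ are the clipped fits for two subsamples of size $n$ from $(X_1,\ldots,X_{2n})$.

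The function $w=1+(G-EG)/10$ is a density with respect to $P^{2n}$, with values in $[4/5,6/5]$. Take the coupling $(\xi,\xi')$ of $P^{2n}$ and $wP^{2n}$ from Lemma~\ref{lem:couple}. Then
\[
\Cov(G,\Phi)=10\,E[\Phi(\xi')-\Phi(\xi)].
\]
Let $\|\cdot\|_J$ be the Euclidean norm of the coordinates in $J$. We have
\[
|\Phi(\xi')-\Phi(\xi)|\le\|a(\xi')-a(\xi)\|_J\,\|a^*(\xi')\|_J+\|a(\xi)\|_J\,\|a^*(\xi')-a^*(\xi)\|_J .
\]
By Lemma~\ref{lem:couple}, each of the two differences has second moment at most $12b\sqrt v$. By symmetry and $w\le6/5$, each of the other two factors has second moment at most $6|J|v/(5n)$. Thus $|\Cov(G,\Phi)|\le76\,b^{1/2}v^{3/4}(|J|/n)^{1/2}$. Summing over $k$ yields
\[
|\Cov(G,T)|\le76\,b^{1/2}v^{3/4}\cdot2\sum_{k=1}^n(kn)^{-1/2}\le304\,b^{1/2}v^{3/4}.
\]

{\bf Step 3: conclusion.} The left side of \eqref{eq:main} is at most $2$, so we may assume $\sigma^2\ge b^{1/2}v^{3/4}$. Since $v\ge b^2$, this gives $bv/\sigma\le b^{3/4}v^{5/8}\le b^{1/2}v^{3/4}$. Now \eqref{eq:main} follows from \eqref{eq:stein} and \eqref{eq:red}.
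\end{proof}

When $v$ and $\sigma^2$ have the same order, the bound tends to zero if $b=o(\sigma)$ and $r=o(\sigma^2)$. These are a Lindeberg condition and a condition of negligible leverage. Because the left side of \eqref{eq:main} is at most $2$, the theorem also gives a bound that needs no lower estimate of the variance:
\begin{equation}\label{eq:unnorm}
\W\big(L_n,\N(EL_n,\sigma^2)\big)^2\le2C\big(b^{1/2}v^{3/4}+(rv)^{1/2}+r\big).
\end{equation}

We turn to the null hypothesis, with $P$ and $\G$ fixed and $n\to\infty$. Let
\[
d_n=EI_n,\qquad V_n=nE\ell_n^2,\qquad s_n=nE(1-\check g_n).
\]

\begin{assumption}\label{as:2}
(i) $1\in\G$, $\int g\,dP\le1$ for all $g\in\G$, and $d_n\to\infty$. (ii) For every $\epsilon>0$,
\[
nE\big[\ell_n^2;\,|\ell_n|>\epsilon\big]+nE\big[|\check g_n-1|;\,|\check g_n-1|>\epsilon\big]=o(d_n).
\]
(iii) $\kappa=\limsup_ns_n/d_n<\infty$.
\end{assumption}

Part (i) is the null hypothesis together with diverging degrees of freedom. Part (ii) says that the region where the fit is far from $1$ contributes a negligible share of the statistic. In Part (iii), $s_n\ge0$ measures the slack of the fitted inequality, and it is zero when all the inequalities bind. The assumption puts no restriction on the growth rate of $d_n$ beyond divergence, and does not mention leverage.

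\begin{theorem}[Wilks Phenomenon]\label{thm:2}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\tau_n^2=\Var(I_n)/d_n$.
\begin{enumerate}
\item $\limsup_n\tau_n^2\le4$, and $\W\big((I_n-d_n)/\sqrt{d_n},\,\N(0,\tau_n^2)\big)\to0$.
\item If $\liminf_nV_n/d_n>0$, then $\liminf_n\tau_n^2>0$, and $(I_n-d_n)/\sqrt{\Var(I_n)}$ converges in distribution to $\N(0,1)$.
\item If $V_n/d_n\to1$, then $\liminf_n\tau_n^2\ge4/(3+2\kappa)$. If also $\max_{k\le n}d_k/d_n\to1$, then $\liminf_n\tau_n^2\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi(u)=e^u-1-u$, so that $\phi(u)\ge e^{-|u|}u^2/2$. Let $\psi(t)=\min\{t,2\}-1$. Throughout, $\epsilon\in(0,1/2)$ is fixed as $n\to\infty$ and is then sent to zero.

{\bf Part 1}. By symmetry, $2nE\ell_n=d_n$. Lemma~\ref{lem:foc}(i) with $g=1$ gives $nE\phi(-\ell_n)\le d_n/2$. Hence
\begin{equation}\label{eq:V}
V_n\le e^\epsilon d_n+nE[\ell_n^2;|\ell_n|>\epsilon],
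\end{equation}
and so $V_n\le(1+o(1))d_n$. Taking expectations in Lemma~\ref{lem:foc}(iii) gives
\begin{equation}\label{eq:incr}
d_n/n-2EH_n\le d_n-d_{n-1}\le d_n/n .
\end{equation}
In particular, $d_n/n$ is nonincreasing.

Next we bound the leverage. Let $A=\{|\ell_n|\le\epsilon,\ |\check g_{n-1}-1|\le\epsilon\}$. By Assumption~\ref{as:2}(ii), $n\Pr(A^c)=o(d_{n-1})$. The difference $\psi(e^{\ell_n})-\psi(\check g_{n-1})$ is always nonnegative, and on $A$,
\[
H_n\le e^\epsilon\{\psi(e^{\ell_n})-\psi(\check g_{n-1})\}\quad\text{and}\quad H_n\le2\epsilon .
\]
We have $\psi(e^u)\le u+e^\epsilon u^2/2$ for $|u|\le\epsilon$, and $\psi(e^u)\le u+u^2$ for all $u$. With \eqref{eq:V}, this gives $nE\psi(e^{\ell_n})\le(1+o(1))d_n$. Also
\begin{equation}\label{eq:slack}
-nE\psi(\check g_{n-1})=\frac n{n-1}s_{n-1}+nE(\check g_{n-1}-2)_+\le(\kappa+o(1))d_{n-1}.
\end{equation}
Therefore $nEH_n\le(1+\kappa+o(1))d_{n-1}$. Substituting in \eqref{eq:incr} shows that
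\[
d_{n-1}/d_n\le1+(1+2\kappa+o(1))/n .
\]
Thus $d_{n-1}\sim d_n$. Moreover, for each fixed $t_0\in(0,1)$, uniformly in $t=k/n\in[t_0,1]$,
\begin{equation}\label{eq:reg}
t\,d_n\le d_k\le(1+o(1))\,t^{-1-2\kappa}d_n .
\end{equation}
Since $EH_n^2\le2\epsilon EH_n+\Pr(A^c)$, we also obtain
\begin{equation}\label{eq:lev}
nEH_n^2=o(d_n).
\end{equation}

Take $b=1$ in \eqref{eq:vr}. Then $r=o(d_n)$. By Lemma~\ref{lem:foc}(iv),
\begin{equation}\label{eq:vbound}
v\le1+V_n+2V_{n+1}+18nEH_{n+1}^2,
\end{equation}
which is $O(d_n)$. The normal approximation now follows from \eqref{eq:unnorm}. In the notation of the previous proof, $\sigma^2=\sum_kE\delta_k^2\le nED_n^2$, so
\begin{equation}\label{eq:varup}
\Var(I_n)\le4\Big(\sqrt{V_n}+\sqrt{nEH_n^2}\Big)^2.
\end{equation}
The right side is at most $(4+o(1))d_n$.

{\bf Parts 2 and 3}. Let $M_k=E[\ell_{n,k}|\F_k]$ and $c_k=E[\ell_{n,k}|\F_{k-1}]=E[\ell_n|\F_{k-1}]$. We first show that
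\begin{equation}\label{eq:varM}
\sigma^2=\sum_{k=1}^nEM_k^2+o(d_n).
\end{equation}
We have $E(\delta_k-M_k+c_k)^2\le EH_n^2$, $Ec_k^2\le Ec_n^2$ and $\sum_kEM_k^2\le V_n$. By \eqref{eq:lev}, it suffices to prove $nEc_n^2=o(d_n)$.

The quantity $|\ell_n-\psi(\check g_{n-1})|$ is at most $\epsilon|\ell_n|+2H_n$ on $A$, and at most $|\ell_n|+1$ off $A$. Its second moment is therefore $o(d_n/n)$. By the null hypothesis, $\bar\psi=E[\psi(\check g_{n-1})|\F_{n-1}]$ lies in $[-1,0]$. Also $|\bar\psi|\le\epsilon+\Pr(|\check g_{n-1}-1|>\epsilon\,|\,\F_{n-1})$. By \eqref{eq:slack},
\[
nE\bar\psi^2\le\epsilon\,nE|\bar\psi|+n\Pr(A^c)\le(\epsilon\kappa+o(1))d_n .
\]
This proves \eqref{eq:varM}.

Now fix $t_0\in(0,1)$. All remainders below are uniform in $t=k/n\in[t_0,1]$. Put $u=\ell_{n,k}-\ell_k$. Lemma~\ref{lem:foc}(ii) gives $2kE\phi(u)\le d_k-td_n$. If $|\ell_{n,k}|$ and $|\ell_k|$ are at most $\epsilon$, then $u^2\le2e^{2\epsilon}\phi(u)$. Otherwise $u^2$ is at most four times the larger of $\ell_{n,k}^2$ and $\ell_k^2$, and that larger term exceeds $\epsilon^2$. Assumption~\ref{as:2}(ii) and \eqref{eq:reg} thus give
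\[
kEu^2\le d_k-td_n+o(d_n).
\]
Since $\ell_k$ is $\F_k$-measurable,
\begin{equation}\label{eq:overlap}
2kE[M_k\ell_k]=2kE[\ell_{n,k}\ell_k]\ge tV_n+V_k-d_k+td_n-o(d_n).
\end{equation}
The Cauchy--Schwarz inequality gives $kEM_k^2\ge(kE[M_k\ell_k])^2/V_k$.

Suppose that $V_n\ge\rho d_n$ for some $\rho>0$ and all large $n$. By \eqref{eq:reg}, the right side of \eqref{eq:overlap} is at least $(\rho t+t-t^{-1-2\kappa}-o(1))d_n$. For $t_0$ close to $1$ and $n$ large, this exceeds $\rho d_n/2$. As $V_k=O(d_n)$, \eqref{eq:varM} gives $\liminf\sigma^2/d_n>0$. With Part 1, this proves Part 2.

If $V_n\sim d_n$, the right side of \eqref{eq:overlap} is $(2t+o(1))d_n$. Hence $EM_k^2\ge(1-o(1))\,t\,d_n^2/(nd_k)$. By \eqref{eq:varM} and \eqref{eq:reg},
\[
\liminf_n\tau_n^2\ge4\int_{t_0}^1t^{2+2\kappa}\,dt.
\]
If $\max_{k\le n}d_k\sim d_n$, the integrand improves to $t$. Letting $t_0\downarrow0$ proves Part 3.
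\end{proof}

A chi-squared variable has a variance-to-mean ratio of $2$. When $s_n=0$, $V_n\sim d_n$ and $d_n$ is asymptotically nondecreasing, Theorem~\ref{thm:2} recovers the range $[2,4]$ that \cite{GNP} established for Gaussian cones. The theorem also answers the calibration question of Section~\ref{sec:chart} when in-control samples are available.

\begin{corollary}[Control Limits]\label{cor}
Let $I^{(0)},\ldots,I^{(B)}$ be independent copies of $I_n$, with $B\ge1$ fixed. Let $0<\alpha<1/2$ and suppose that $d_n\to\infty$.
\begin{enumerate}
\item If the conclusions of Part 1 of Theorem~\ref{thm:2} hold, and $z_{1-\alpha}$ is the standard normal quantile, then
\[
\limsup_n\Pr\big(I^{(0)}>I^{(1)}+z_{1-\alpha}\sqrt{8I^{(1)}}\big)\le\alpha .
\]
\item Suppose that the conclusions of Part 2 hold and $B\ge2$. Let $\bar I$ and $\hat s$ be the sample mean and standard deviation of $I^{(1)},\ldots,I^{(B)}$, and let $t_{B-1,1-\alpha}$ be the Student quantile. Then
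\[
\Pr\big(I^{(0)}>\bar I+t_{B-1,1-\alpha}\,\hat s\sqrt{1+1/B}\big)\to\alpha .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Along any subsequence with $\tau_n\to\tau\le2$, the variable $(I^{(0)}-I^{(1)})/\sqrt{d_n}$ converges to $\N(0,2\tau^2)$, and $I^{(1)}/d_n\to1$ in probability. This gives the first claim. The second follows from the continuous mapping theorem.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Theorem~\ref{thm:1}}

In the Gaussian model, the bound of \cite{HSS} has order $\sqrt v/\sigma^2$, where $v$ is the risk of the fit. Our leading term $v^{3/4}/\sigma^2$ is larger, and we do not claim that its exponent is optimal. The leverage term has no Gaussian counterpart. The next example shows that it is needed, even under the null hypothesis.

\begin{example}
Let $P$ be uniform on $[0,1]$ and fix $n\ge2$. For each $n$-point set $x\subset[0,1]$, define
\[
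\Psi(x)=n+\big|\#(x\cap[0,1/2])-n/2\big|,\qquad g_x=e^{\Psi(x)/n}1_x .
\]
Let $\G$ be the convex hull of $1$ and all the $g_x$. If $x'$ omits exactly $j$ points of $x$, then $\Psi(x')\le\Psi(x)+j$. Hence
\[
\sum_{z\in x}g_{x'}(z)/g_x(z)\le(n-j)e^{j/n}\le n .
\]
Also $\sum_{z\in x}1/g_x(z)\le n$. By concavity, $g_x$ is a maximizer for the sample $x$, so $L_n=\Psi(x)$. For a sample of size $n-1$, the same argument applies after adding whichever of the points $0$ and $1$ gives the larger $\Psi$.

With $b=2$, both $v$ and $\sigma^2$ have order $n$, so the first term in \eqref{eq:main} tends to zero. The Lindeberg term in $r$ vanishes. Yet $L_n$ has a folded normal limit after standardization. The reason is that $H_n=1$ almost surely.
\end{example}

\subsection{Sample Average Approximation of $I$-Projections}

Tabri \cite{Tabri} computes $I$-projections by minimizing $n^{-1}\sum_ie^{y(X_i)}$ over a convex set $\mathcal D$ of dual variables, with the $X_i$ drawn from $Q$. Suppose that $y\le\beta$ for all $y\in\mathcal D$, where $\beta\ge0$, and put $\theta=e^{-\beta}$. The map $t\mapsto\exp\{\theta(1-e^t)\}$ is concave on $(-\infty,\beta]$. Hence the nonnegative functions dominated by $\exp\{\theta(1-e^y)\}$ for some $y\in\mathcal D$ form a convex class, for which
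\[
L_n=\theta n\Big(1-\inf_{y\in\mathcal D}\frac1n\sum_ie^{y(X_i)}\Big).
\]
Under Assumption~\ref{as:1}, Theorem~\ref{thm:1} therefore applies to the computed optimal value, with $b=1$ and $r=nEH_n^2$. The bound does not involve the number of inequalities retained in the discretization.

\subsection{Verification of Assumptions}

Compactness is enough for the Lindeberg condition, however fast the covering numbers grow.

\begin{proposition}\label{prop:compact}
Let $S$ be a compact metric space and let $P$ have full support. Let $\G$ be a compact convex set of nonnegative functions in $C(S)$, with $1\in\G$ and $\int g\,dP=1$ for all $g\in\G$. If $d_n\to\infty$, then Assumptions~\ref{as:1} and~\ref{as:2} hold with $\kappa=0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The next result concerns the chart \eqref{eq:primal} when only an upper bound on each coordinate of the process variable is recorded. The constraints then say that $p\,dQ$ is stochastically smaller than the empirical distribution of these bounds. In the least favorable in-control case the bounds are exact.

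\begin{proposition}\label{prop:dom}
Fix $m\ge1$. Let $Q$ be uniform on $[0,1]^m$, and let $Y=\{\omega\in[0,1]^m:\omega\le Z\}$ with $Z\sim Q$. Then $d_n\ge c\log^mn$ for some $c>0$ and all large $n$. The variable $(I_n-d_n)/\sqrt{\Var(I_n)}$ converges in distribution to $\N(0,1)$, and
\[
\frac43\le\liminf_n\frac{\Var(I_n)}{d_n}\le\limsup_n\frac{\Var(I_n)}{d_n}\le4 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Here $I_n$ is also the likelihood ratio statistic for uniformity against densities that decrease in each coordinate. For $m=1$, Groeneboom and Pyke \cite{GP} proved a central limit theorem for its quadratic analogue, with centering $\log n$ and variance $3\log n$. Their proof uses the exact distribution of the concave majorant. For $m\ge2$ the relevant lower sets do not form a Donsker class, and our proof does not need to know the order of $d_n$.

\section{Random Interval Example}\label{sec:int}

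We return to the interval-censored data of \cite{Tabri}. If the in-control distribution is continuous, the probability integral transform lets us take $Q$ uniform on $[0,1]$. The length of an interval is then its in-control probability.

\begin{proposition}\label{prop:int}
Fix $\delta\in(0,1]$. Let $Y=[\underline Y,\overline Y]\subset[0,1]$ be any random interval that has length at least $\delta$ and admits a uniformly distributed selection.
\begin{enumerate}
\item There is a constant $C$, depending only on $\delta$, such that for all $n\ge2$,
\begin{gather*}
d_n\le C\log n,\qquad\Var(I_n)\le4d_n+C(1+d_n)^{2/3},\\
\W\big(I_n,\N(d_n,\Var(I_n))\big)\le C(1+d_n)^{3/8}.
\end{gather*}
\item If $\liminf_nd_n/\log n>0$, then $\Var(I_n)$ has order $\log n$, and $(I_n-d_n)/\sqrt{\Var(I_n)}$ converges in distribution to $\N(0,1)$. This is the case when $\Pr(\overline Y>1-x)=x$ for all small $x>0$.
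\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

Part 1 requires no smoothness of the distribution of the endpoints and no knowledge of which inequalities bind. Its error is $o(\sqrt{d_n})$ whenever $d_n\to\infty$. The first control limit in Corollary~\ref{cor} is therefore asymptotically valid for every such mechanism with $d_n\to\infty$. The last condition in Part 2 says that Artstein's inequalities bind on a continuum of sets at the top of the range. In that case the second control limit has asymptotically exact level.

\appendix

\section{Intermediate Technical Results}

\begin{lemma}\label{lem:foc}
Under Assumption~\ref{as:1}, with $\phi(u)=e^u-1-u$, the following hold almost surely.
\begin{enumerate}[(i)]
\item $\sum_{i\le n}g(X_i)/\hat g_n(X_i)\le n$ for every $g\in\G$.
\item $\sum_{i\le k}\phi(\ell_{n,i}-\ell_{k,i})\le L_k-\sum_{i\le k}\ell_{n,i}$ for $k\le n$.
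\item $0\le\ell_n-(L_n-L_{n-1})\le H_n\le1$.
\item $\big|[\log\check g_{n-1}]_1-[\ell_n]_1\big|\le3H_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right derivative of $t\mapsto\sum_i\log\{(1-t)\hat g_n(X_i)+tg(X_i)\}$ at zero is nonpositive, which is (i). Applying (i) at sample size $k$ to $g=\hat g_n$ gives (ii). For (iii), write
\[
\ell_n-(L_n-L_{n-1})=\sum_{i<n}\log\frac{\hat g_{n-1}(X_i)}{\hat g_n(X_i)} .
\]
This is nonnegative by the optimality of $\hat g_{n-1}$. By $\log z\le z-1$ and (i), it is at most $H_n$. The left side of (iv) is at most $\min\{2,-\log(1-H_n)\}$, which is at most $3H_n$.
\end{proof}

\begin{lemma}\label{lem:couple}
Suppose that Assumption~\ref{as:1} holds at sample size $n$, and let $b$ and $v$ be as in \eqref{eq:vr}. Let $w:S^{2n}\to[4/5,6/5]$ be a density with respect to $P^{2n}$. There is a coupling of $\xi\sim P^{2n}$ and $\xi'\sim wP^{2n}$ with the following property. If $\Lambda\subset\{1,\ldots,2n\}$ has $n$ elements, and $g$ and $g'$ are the maximizers for $(\xi_j)_{j\in\Lambda}$ and $(\xi'_j)_{j\in\Lambda}$, then
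\[
E\sum_{j\in\Lambda}\big([\log g(\xi_j)]_b-[\log g'(\xi_j')]_b\big)^2\le12\,b\sqrt v .
\]
\end{lemma}

\begin{proof}
{\bf Construction.} Let $w_j$ be $w$ with its last $2n-j$ arguments integrated out. Given $\xi'_1,\ldots,\xi'_{j-1}$, put
\[
h_j(x)=\frac{w_j(\xi'_1,\ldots,\xi'_{j-1},x)}{w_{j-1}(\xi'_1,\ldots,\xi'_{j-1})}\in\Big[\frac23,\frac32\Big],\qquad\pi_j(x,y)=(h_j(y)-h_j(x))_+\le1 .
\]
Draw $\xi_j$ and $\zeta_j$ independently from $P$. With probability $\pi_j(\xi_j,\zeta_j)$, set $B_j=1$ and $\xi_j'=\zeta_j$. Otherwise set $B_j=0$ and $\xi_j'=\xi_j$. Given the earlier steps, the density of $\xi_j'$ at $y$ is
\[
1+\int\{\pi_j(x,y)-\pi_j(y,x)\}\,dP(x)=h_j(y).
\]
Hence $\xi'\sim wP^{2n}$. Moreover, $\eta_j:=\iint\pi_j^2\,dP\,dP=\int(h_j-1)^2\,dP$ satisfies
\begin{equation}\label{eq:eta}
\sum_jE\eta_j=\sum_j\int\frac{(w_j-w_{j-1})^2}{w_{j-1}}\,dP^{2n}\le\frac54\int(w-1)^2\,dP^{2n}\le\frac1{20}.
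\end{equation}

{\bf A deterministic inequality.} All sums below are over $j\in\Lambda$. Let $\alpha=|[\log g]_b|$, $\alpha'=|[\log g']_b|$ and $\bar g=(g+g')/2\in\G$. By optimality,
\[
\sum_j\log\frac{\bar g(\xi_j)}{g(\xi_j)}+\sum_j\log\frac{\bar g(\xi_j')}{g'(\xi_j')}\le0 .
\]
If $B_j=0$, the two terms with index $j$ add up to $2\log\cosh(u_j/2)$, where $u_j=\log g(\xi_j)-\log g'(\xi_j)$. This is at least $\frac15\min\{u_j^2,|u_j|\}$, and hence at least $\min\{u_j^2,4b^2\}/(10b)$.

If $B_j=1$, we use $\bar g\ge\max\{g/2,\sqrt{gg'}\}$ to get
\[
\log\frac{g(\xi_j)}{\bar g(\xi_j)}\le\min\Big\{\log2,\ \tfrac12|\log g(\xi_j)-\log g'(\xi_j)|\Big\}\le(\alpha+\alpha')(\xi_j).
\]
The symmetric bound holds at $\xi_j'$. For these $j$, the squared difference in the statement is at most $2b\{\alpha(\xi_j)+\alpha'(\xi_j')\}$. Altogether, the sum in the statement is at most
\begin{equation}\label{eq:det}
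12\,b\sum_jB_j\big\{\alpha(\xi_j)+\alpha(\xi_j')+\alpha'(\xi_j)+\alpha'(\xi_j')\big\}.
\end{equation}

{\bf Expectations.} Let $\xi_0\sim P$ be independent of everything else. The function $\alpha$ depends only on $\xi$. Conditioning on $\xi$ and on the steps before $j$ gives
\[
E\big[B_j\{\alpha(\xi_j)+\alpha(\xi_j')\}\big]=E\big[\pi_j(\xi_j,\xi_0)\{\alpha(\xi_j)+\alpha(\xi_0)\}\big].
\]
The function $\alpha'$ depends only on $\xi'$. Given the steps before $j$, the pair $(\xi_j,\xi_j')$ has density $\pi_j$ on the event $\{B_j=1\}$, while $\xi_j'$ has density $h_j$. Given also $\xi_j'$, the later coordinates of $\xi'$ are independent of $(\xi_j,B_j)$. Therefore
\[
E\big[B_j\{\alpha'(\xi_j)+\alpha'(\xi_j')\}\big]=E\Big[\frac{\pi_j(\xi_0,\xi_j')}{h_j(\xi_j')}\{\alpha'(\xi_0)+\alpha'(\xi_j')\}\Big].
\]
The weights in these two displays have second moments $E\eta_j$ and at most $\frac32E\eta_j$. By \eqref{eq:vr} and $w\le6/5$, the second moments of the terms in braces on the right sum over $j$ to at most $2v$ and $12v/5$. The Cauchy--Schwarz inequality and \eqref{eq:eta} bound the expectation of the sum in \eqref{eq:det} by $\sqrt{v/10}+\sqrt{9v/50}\le\sqrt v$.
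\end{proof}

The next lemma describes a familiar water-filling structure (compare \cite{Fuj}). We include the short proof.

\begin{lemma}\label{lem:dual}
Let $Y_1,\ldots,Y_n\in\F$ have positive $Q$-measure. Problem \eqref{eq:primal} has a unique solution $\hat p$. With $\hat g=g_{\hat p}$, the following hold.
\begin{enumerate}[(i)]
\item For $t\ge0$, $\{\hat p>t\}=\bigcup\{Y_i:\hat g(Y_i)>t\}$ up to a null set.
\item $\sum_i\chi(\hat g(Y_i))=n\int_{\{\hat p>0\}}\hat p\,\chi(\hat p)\,dQ$ for every $\chi:(0,\infty)\to\mathbb R$.
\item $nK(\hat p)=\sum_i\log\hat g(Y_i)=\max_p\sum_i\log g_p(Y_i)$, with the maximum over all densities.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider densities $q_1,\ldots,q_n$ that are constant on the atoms generated by the $Y_i$, with $q_i=0$ off $Y_i$. Choose them to minimize $K(\hat p)$, where $\hat p=n^{-1}\sum_iq_i$. Moving a little of the mass of $q_i$ to a non-null atom of $Y_i$ with a smaller value of $\hat p$ would reduce $K$. Hence $\hat p=\hat g(Y_i)>0$ almost everywhere on $\{q_i>0\}$. This gives (i) and (ii). For any density $p$,
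\[
\frac1n\sum_i\log g_p(Y_i)\le\int\hat p\log p\,dQ\le K(\hat p),
\]
with equality at $p=\hat p$. This is (iii).

The density $\hat p$ is feasible in \eqref{eq:primal}. If $p$ is feasible, the constraint for the complement of the union in (i), together with (ii), gives $\int_{\{\hat p>t\}}p\,dQ\ge\int_{\{\hat p>t\}}\hat p\,dQ$ for all $t\ge0$. Thus $\int p\log\hat p\,dQ\ge K(\hat p)$. It follows that $K(p)\ge K(\hat p)+\int p\log(p/\hat p)\,dQ$, so $\hat p$ is the unique solution.
\end{proof}

\begin{lemma}\label{lem:box}
Let $Q$ be uniform on $[0,1]^m$. Let $Y$ be a random closed box with $E\log^2Q(Y)<\infty$ and with a selection $Z\sim Q$. The class \eqref{eq:class} satisfies Assumption~\ref{as:1} with $\hat g_n=g_{\hat p_n}$. For each density $p$, we have $g_p(Y)\le p(Z)$ almost surely, so the null hypothesis holds. Suppose also that $d_n>0$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:T}
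nE\int_{\{|\hat p_n-1|>\epsilon\}}(1+\hat p_n\log^2\hat p_n)\,dQ=o(d_n).
\end{equation}
Then $V_n\sim d_n$, and the first term in Assumption~\ref{as:2}(ii) is $o(d_n)$.
\end{lemma}
\begin{proof}
The finite-dimensional program in the proof of Lemma~\ref{lem:dual} depends measurably on the sample and determines $\hat p_n$ uniquely. Since $g_p(y)\le1/Q(y)$, we have $0\le L_n\le-\sum_i\log Q(Y_i)$. This gives Assumption~\ref{as:1}. Almost surely, $Z$ is a Lebesgue point of $p$, and $Y$ occupies a positive fraction, bounded away from zero, of all small balls around $Z$. Hence $g_p(Y)\le p(Z)$. Finally, Lemma~\ref{lem:dual} gives
\[
V_n=nE\int\hat p_n\log^2\hat p_n\,dQ,\qquad d_n=2nE\int(\hat p_n\log\hat p_n-\hat p_n+1)\,dQ .
\]
The ratio of $t\log^2t$ to $2(t\log t-t+1)$ tends to $1$ as $t\to1$, and both are $O(1+t\log^2t)$ on $[0,\infty)$. The remaining claims follow from \eqref{eq:T} and Lemma~\ref{lem:dual}(ii).
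\end{proof}

\section{Technical Results for Section~\ref{sec:disc}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Assumption~\ref{as:1} follows from compactness and the measurable maximum theorem, and $s_n=0$. Concavity gives
\[
\sum_i\log\frac{1+\hat g_n(X_i)}2\ge\frac{L_n}2\ge0 .
\]
By strict concavity, full support and compactness, $\int\log\{(1+g)/2\}\,dP$ has a negative maximum over $\{g\in\G:\|g-1\|_\infty\ge\epsilon\}$, if this set is nonempty. A finite net and Hoeffding's inequality show that $\Pr(\|\hat g_n-1\|_\infty\ge\epsilon)$ decays exponentially. The class is uniformly bounded, and $\ell_n\ge-\log n$ by Lemma~\ref{lem:foc}(i). The left side of Assumption~\ref{as:2}(ii) therefore tends to zero.
\end{proof}

In the remaining proofs we use two standard facts about a binomial variable $\beta$ with mean $\lambda\ge1$. First, $E(\beta-\lambda)^4\le4\lambda^2$. Second, if the success probability is at most $1/2$, then $E(\beta-\lambda)_+=E(\lambda-\beta)_+\ge c\sqrt\lambda$ for a universal $c>0$. We also use the identity
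\begin{equation}\label{eq:layer}
p\log p-p+1=\int_0^1(t-p)_+\frac{dt}t+\int_1^\infty(p-t)_+\frac{dt}t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Lemma~\ref{lem:box} applies, because $-\log Q(Y)$ has a gamma distribution. Let $\mu=nQ$ and $N(A)=\#\{i:Z_i\in A\}$. By Lemma~\ref{lem:dual}(i), we may take
\[
\hat p(\omega)=\max\{\hat g_n(Y_i):\omega\in Y_i\},
\]
with value $0$ outside $\bigcup_iY_i$. This function decreases in each coordinate, and $\hat g_n([0,z])=\hat p(z)$ for $z\in(0,1]^m$. Hence $\check g_n=\hat p(Z_{n+1})$ and $s_n=0$. It therefore suffices to prove \eqref{eq:T} and the lower bound on $d_n$. Indeed, \eqref{eq:T} then covers both terms of Assumption~\ref{as:2}(ii), and Theorem~\ref{thm:2} applies with $\kappa=0$ and $V_n\sim d_n$.

By Lemma~\ref{lem:dual}(ii) and the constraints in \eqref{eq:primal},
\begin{equation}\label{eq:def}
\int(\hat p-t)_+\,d\mu=\max_U\{N(U)-t\mu(U)\},\qquad\int(t-\hat p)_+\,d\mu=\max_{U'}\{t\mu(U')-N(U')\}.
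\end{equation}
Here $U$ ranges over measurable lower sets and $U'$ over their complements, and $U=\{\hat p>t\}$ attains both maxima. For $k\in\{0,1,\ldots\}^m$, let
\[
R_k=\prod_{i=1}^m(2^{-k_i-1},2^{-k_i}],\qquad\mu_k=\mu(R_k)=n2^{-|k|-m},
\]
where $|k|=\sum_ik_i$. At most $(j+1)^{m-1}$ indices have $|k|=j$, so
\begin{equation}\label{eq:sum}
\sum_k\min\{\mu_k^{1/2},\mu_k^{-1}\}=O(\log^{m-1}n).
\end{equation}

{\bf Upper bounds.} A lower set that meets $R_k$ contains $R_{k+(1,\ldots,1)}$. Hence
\begin{equation}\label{eq:mass}
\mu(U)\ge2^{-m}\sum_{k:\,U\cap R_k\ne\emptyset}\mu_k .
\end{equation}
Fix $\epsilon\in(0,1)$ and an integer $J\ge m2^{m+1}/\epsilon$. Split $R_k$ into $J^m$ congruent cells, and let $\Sigma_k$ be the sum of $|N-\mu|$ over these cells. At most one cell on each diagonal meets both $U$ and its complement, and there are at most $mJ^{m-1}$ diagonals. Thus $|(N-\mu)(U\cap R_k)|\le\Sigma_k+m\mu_k/J$. With \eqref{eq:mass}, this gives
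\[
N(U)-(1+\epsilon)\mu(U)\le\sum_k\big(\Sigma_k-\epsilon2^{-m-1}\mu_k\big)_+ .
\]
We have $E\Sigma_k\le2\mu_k$, and $E\Sigma_k^4\le C_\epsilon\mu_k^2$ when $\mu_k\ge1$. The $k$th term therefore has expectation at most $C_\epsilon\min\{\mu_k,\mu_k^{-1}\}$. After reflecting the cube, the same argument applies to $(1-\epsilon)\mu(U')-N(U')$. By \eqref{eq:def} and \eqref{eq:sum},
\[
E\int(|\hat p-1|-\epsilon)_+\,d\mu=O(\log^{m-1}n).
\]

For $t\ge2^{m+1}$, \eqref{eq:mass} gives $N(U)-t\mu(U)\le\sum_k(N(R_k)-t2^{-m}\mu_k)_+$. By the first two moments, the $k$th term has expectation at most $\min\{\mu_k,C/t\}\le(C\mu_k/t)^{1/2}$. By the fourth moment, it is at most $C/(t^3\mu_k)$ when $\mu_k\ge1$. Hence $E\int(\hat p-t)_+\,d\mu\le Ct^{-1/2}\log^{m-1}n$. For $|p-1|>2\epsilon$,
\[
1+p\log^2p\le C_\epsilon\Big\{(|p-1|-\epsilon)_++\int_{2^{m+1}}^\infty(p-t)_+\,t^{-3/4}\,dt\Big\}.
\]
So the left side of \eqref{eq:T} is $O(\log^{m-1}n)$ for each $\epsilon$.

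{\bf Lower bound.} Fix $j\ge1$, and let $\lambda=n2^{-j-m}$ and $n_j=\#\{k:|k|=j\}$. Let $U$ be the union of all $R_k$ with $|k|>j$ and of those $R_k$ with $|k|=j$ and $N(R_k)>\lambda$. Up to a fixed null set, $U$ is a lower set, and $\mu(U)\le Cn_j\lambda$. If $\lambda\ge1$, then \eqref{eq:def} gives
\[
E\int(\hat p-1-\epsilon)_+\,d\mu\ge n_j(c\sqrt\lambda-C\epsilon\lambda).
\]
For a small constant $\epsilon_0$ and each $\epsilon\in[n^{-1/4},\epsilon_0]$, choose $j$ so that $\lambda$ is within a factor of two of $(c/(4C\epsilon))^2$. For large $n$ we then have $j\ge\frac14\log_2n$, and the bound is at least $c'\epsilon^{-1}\log^{m-1}n$. Integrating over $\epsilon$ and using \eqref{eq:layer} gives $d_n\ge c''\log^mn$. This also establishes \eqref{eq:T}.
\end{proof}

\section{Proof of Proposition~\ref{prop:int}}\label{app:C}

\begin{proof}
Constants $C$ depend only on $\delta$. Let $P$ be the distribution of $Y$ on the space of intervals of length at least $\delta$. For a set $A$ of intervals, let $N(A)=\#\{i:Y_i\in A\}$ and $\nu(A)=N(A)-nP(A)$. Lemma~\ref{lem:box} applies. We have $\hat g_n\le1/\delta$, and $\hat p_n\le1/\delta$ by Lemma~\ref{lem:dual}(i).

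{\bf Step 1: level sets.} Take a grid in $[0,1]$ with $O(1/\delta)$ points and mesh at most $\delta/2$. Classify intervals by the first grid point they contain. Within a class, $g_p([\underline y,\overline y])$ is the minimum of a nondecreasing function of $\underline y$ and a nonincreasing function of $\overline y$. Each set $\{g_p\le t\}$ is therefore a union of $O(1/\delta)$ sets, one from each of a fixed list of chains defined by half-lines.

Let $\mathcal H$ be the class of all such unions. It is a VC class whose index is bounded in terms of $\delta$. Its members of probability at most $x$ all lie in one set of probability at most $Cx$. For a suitably measurable VC class of subsets of a set $A_0$, one has $E\sup_A\nu(A)^4\le C'E[N(A_0)^2]$, where $C'$ depends only on the index \cite[Theorems 2.6.7 and 2.14.1]{VW}. Thus
\begin{equation}\label{eq:vc}
E\sup_{A\in\mathcal H,\,P(A)\le x}\nu(A)^4\le C(nx)^2\qquad\text{if }nx\ge1 .
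\end{equation}
For $\theta\in(0,1]$, let $M(\theta)=\sup_{A\in\mathcal H}(|\nu(A)|-\theta nP(A))_+$. By \eqref{eq:vc}, the sets with $nP(A)\le\theta^{-2}$ contribute at most $C/\theta$ to $EM(\theta)$. Using $(z-\lambda)_+\le z^4/\lambda^3$, those with $2^{j-1}<\theta^2nP(A)\le2^j$ contribute at most $C2^{-j}/\theta$. Hence $EM(\theta)\le C/\theta$.

Let $A_t=\{\hat g_n\le t\}$. By Lemma~\ref{lem:box}, $Q(\hat p_n\le t)\le P(A_t)$. For $t<1$, Lemma~\ref{lem:dual}(ii) gives $N(A_t)\le tnQ(\hat p_n\le t)$. Consequently,
\[
(1-t)\,nP(A_t)\le|\nu(A_t)|\le2M\big((1-t)/2\big).
\]
For $t>1$, the same two lemmas give $|\nu(A_t)|\ge(t-1)nQ(\hat p_n>t)$. By Lemma~\ref{lem:dual}(i), either $Q(\hat p_n>t)\ge\delta$, or $Q(\hat p_n>t)=0$ and $\nu(A_t)=0$. In both cases,
\[
|\nu(A_t)|\le\frac{\sup_{A\in\mathcal H}\nu(A)^2}{(t-1)n\delta}.
\]
Combining these bounds with \eqref{eq:vc}, for all $t\ge0$ and $\epsilon\in(0,1]$ we get
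\begin{gather}
E|\nu(A_t)|\le C\min\{\sqrt n,\,|t-1|^{-1}\},\label{eq:level}\\
nE\,Q(|\hat p_n-1|>\epsilon)+n\Pr(|\check g_n-1|>\epsilon)\le C/\epsilon^2 .\label{eq:tail}
\end{gather}

{\bf Step 2: mean and leverage.} For a continuously differentiable function $\chi$,
\begin{equation}\label{eq:inout}
nE\big[\chi(\hat g_n(Y_1))-\chi(\check g_n)\big]=-\int_0^{1/\delta}\chi'(t)\,E\nu(A_t)\,dt .
\end{equation}
With $\chi(t)=t$, the left side is at least $d_n/2+s_n$. By \eqref{eq:level},
\begin{equation}\label{eq:ds}
d_n+s_n\le C\log n .
\end{equation}

Now take $\chi(t)=(t-1)|t-1|$, for which \eqref{eq:inout} is at most $C$. For $x\ge y$ we have $\chi(x)-\chi(y)\ge(x-y)^2/2$. Applying \eqref{eq:inout} at sample size $n-1$ and using symmetry,
\[
\tfrac12E\big(\hat g_n(Y_n)-\check g_{n-1}\big)^2\le\frac Cn+E\big|\chi(\hat g_n(Y_1))-\chi(\hat g_{n-1}(Y_1))\big| .
\]
For $x,y\in(0,1/\delta]$ we have $\phi(\log(x/y))\ge\delta^2(x-y)^2/2$. Parts (ii) and (iii) of Lemma~\ref{lem:foc} then give
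\[
E\big(\hat g_n(Y_1)-\hat g_{n-1}(Y_1)\big)^2\le CEH_n/n .
\]
Lemma~\ref{lem:dual}(ii) and $\hat p_k\le1/\delta$ give $E(\hat g_k(Y_1)-1)^2\le Cd_k/k$. Since $|\chi(x)-\chi(y)|\le(|x-1|+|y-1|)|x-y|$, it follows from \eqref{eq:ds} that
\[
nE\big(\hat g_n(Y_n)-\check g_{n-1}\big)^2\le C+C(EH_n\log n)^{1/2}.
\]
If $\hat g_n(Y_n)\ge1/2$, then $H_n\le2(\hat g_n(Y_n)-\check g_{n-1})$. The complementary event has probability at most $C/n$, by \eqref{eq:tail} and Lemma~\ref{lem:dual}(ii). Hence $x=nEH_n^2$ satisfies $x\le C+C(\log n)^{1/2}(x/n)^{1/4}$. This implies $nEH_n^2\le C$.

{\bf Step 3: Part 1.} By \eqref{eq:tail} and Lemma~\ref{lem:dual}(ii), $nE[\ell_n^2;|\ell_n|>\epsilon]\le C/\epsilon^2$ for $\epsilon\in(0,1]$. Thus $r\le C$ when $b=1$. Inequalities \eqref{eq:V}, \eqref{eq:incr}, \eqref{eq:vbound} and \eqref{eq:varup} were derived without Parts (ii) and (iii) of Assumption~\ref{as:2} and without the divergence of $d_n$. Taking $\epsilon=(1+d_n)^{-1/3}$ in \eqref{eq:V} gives
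\[
V_n\le d_n+C(1+d_n)^{2/3}.
\]
The variance bound follows from \eqref{eq:varup}. By \eqref{eq:incr} and \eqref{eq:vbound}, $v\le C(1+d_n)$. The Wasserstein bound now follows from \eqref{eq:unnorm}.

{\bf Step 4: Part 2.} If $\liminf d_n/\log n>0$, then \eqref{eq:tail} and \eqref{eq:ds} verify \eqref{eq:T} and Assumption~\ref{as:2}. Lemma~\ref{lem:box} and Theorem~\ref{thm:2} give the first assertion.

Suppose finally that $\Pr(\overline Y>1-x)=x$ for small $x$. The number $\beta$ of sample intervals that meet $(1-x,1]$ is then binomial with mean $\lambda=nx$. If $\lambda\ge1$, the constraint in \eqref{eq:primal} for this set gives
\[
nE\int(1-\epsilon-\hat p_n)_+\,dQ\ge E\big((1-\epsilon)\lambda-\beta\big)_+\ge c\sqrt\lambda-\epsilon\lambda .
\]
For a small constant $\epsilon_0$, large $n$ and $\epsilon\in[n^{-1/4},\epsilon_0]$, take $\lambda=(c/(2\epsilon))^2$. The right side becomes $c^2/(4\epsilon)$. Integrating over $\epsilon$ and using \eqref{eq:layer} shows that $d_n\ge c'\log n$.
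\end{proof}

\end{document}
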